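\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Smoothed componentwise perturbation analysis\\ for the generalized Schur decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The componentwise condition numbers of the generalized Schur decomposition of an $n\times n$ matrix pair can be arbitrarily large. We show that a small amount of noise controls them for every pair. Add complex Gaussian noise of level $\sigma$ and put the eigenvalues in a uniformly random order. Then the squared condition numbers that belong to the leading $p$-dimensional deflating subspace have expected sum at most $p(n-p)/\sigma^2$. The same bound holds when noise and perturbations are confined to any complex linear structure that permits distinct eigenvalues. Gaussian pairs attain it, and for them we find the mean square of every componentwise condition number of the Schur vectors exactly. With high probability, the linear bounds hold with a quadratic remainder on a ball whose radius is $\sigma$ divided by a polynomial in $n$ and the number of parameters. This nonlinear result allows real noise. For normalized pairs and unstructured complex Gaussian noise it also holds, up to a logarithmic factor, when the eigenvalues are sorted by modulus or by real part. For the worst ordering, the bounds can fail by a factor exponential in $n$.
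\end{abstract}

\section{Introduction}\label{sec:intro}

Every pair $(A,B)$ of complex $n\times n$ matrices has a generalized Schur decomposition
\begin{equation}\label{schur}
A=UTV^H,\qquad B=URV^H,
\end{equation}
with $U,V$ unitary and $T=(t_{ij})$, $R=(r_{ij})$ upper triangular. For $B=I$, the choice $U=V$ gives the Schur decomposition of $A$. The eigenvalues $t_{ii}/r_{ii}$ of a regular pair may be placed in any order. The first $p$ columns of $U$ and $V$ span a left and a right deflating subspace, and the latter is also called a generalized invariant subspace.

Normwise perturbation bounds for these objects are due to Stewart \cite{stewart}, Konstantinov, Petkov and Christov \cite{kpc}, and Sun \cite{sun}. Componentwise bounds were given by Petkov \cite{petkov} for one matrix and by Zhang, Li and Wei \cite{zlw} for pairs. In \cite{zlw}, each subdiagonal entry of $U^H\Delta U$ and $V^H\Delta V$ has as its condition number the norm of a row of $L^{-1}$, for a structured matrix $L$ of order $n(n-1)$. The analogous operator for one matrix governs the refinement of Schur forms \cite{bks}. These results do not say how large $L^{-1}$ is. It is unbounded near pairs with multiple eigenvalues, and the classical nonlinear bounds require a perturbation of the order of the \emph{square} of the separation \cite{stewart}.

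Smoothed analysis \cite{st} asks how large such a quantity remains after noise of level $\sigma$ is added to arbitrary data. For eigenvectors, Armentano, Beltr\'an, B\"urgisser, Cucker and Shub \cite[Theorem 2.14]{abbcs} proved the mean square bound $n/\sigma^2$ under unstructured complex Gaussian noise. Pseudospectral shattering bounds the condition number of the eigenvector basis and the eigenvalue gap \cite{bkms,bgvks,dds}, and now has a deterministic form \cite{colbrook}. It yields bounds for invariant subspaces, but the usual estimate of the inverse separation contains the square of the eigenvector condition number, and so gives $\sigma^{-2}$ at best. We know of no earlier bound of order $\sigma^{-1}$ for subspaces of intermediate dimension or for the whole Schur basis.

This paper gives such a bound, with the best constant for each subspace. Let $\eta_{ij}$, $i>j$, be the condition number of the $(i,j)$ entry of $V^H\Delta V$. For every pair, complex Gaussian noise of level $\sigma$, and a uniformly random ordering of the eigenvalues, we prove
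\begin{equation}\label{main}
\E\sum_{j\le p<i}\eta_{ij}^2\le\frac{p(n-p)}{\sigma^2},\qquad 1\le p\le n-1,
\end{equation}
and the same for $U$. The right side is halved if $B$ is not perturbed. Both constants are attained, so pure noise is the worst case. For $p=1$ this improves the constant $n$ of \cite{abbcs} to the optimal $(n-1)/2$. The bound persists if noise and perturbations are restricted to any complex linear structure that permits distinct eigenvalues. In that setting the eigenvector basis may have condition number as large as $\sigma^{-(n-1)}$.

The reason is that the left side of \eqref{main} is an average of the Laplacian of a plurisubharmonic function with logarithmic growth. Its total mass on a generic complex line of pairs is the integer $p(n-p)$. Degree and volume arguments of this kind were used by Demmel \cite{demmel} and by B\"urgisser, Cucker and Lotz \cite{bcl} to bound the distance to ill-posed problems, and Colbrook \cite{colbrook} uses the discriminant as a potential. Our potential measures the derivative of the Schur vectors itself.

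Section \ref{sec:pre} sets up the perturbation equations and the tools. Section \ref{sec:UV} proves \eqref{main}, and Section \ref{sec:TR} applies it to $T$, $R$ and the generalized invariant subspaces. Section \ref{sec:gauss} computes each $\E\eta_{ij}^2$ for Gaussian pairs. Section \ref{sec:nonlinear} proves nonlinear bounds on a ball whose radius is linear in $\sigma$, for real or complex noise and a random ordering. Section \ref{sec:order} treats sorted eigenvalues under unstructured complex Gaussian noise, and shows that some hypothesis on the ordering is necessary. Two examples close the paper.

\section{Preliminaries}\label{sec:pre}

Throughout, $n\ge2$, and $c,C,c_0,c_1,\dots$ denote positive absolute constants unless defined otherwise. We write $\low(M)$ for the strictly lower triangular part of $M$, $\|\cdot\|$ for the Euclidean norm, and $\cB(z,r)$ for an open ball. For $P=(A,B)$ put $\|P\|_F^2=\|A\|_F^2+\|B\|_F^2$. A standard complex Gaussian vector $g$ has independent entries with density $\pi^{-1}e^{-|\zeta|^2}$.

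A pair is \emph{regular} if the binary form $\det(\zeta_1A-\zeta_2B)$ is not zero. It is \emph{nonderogatory} if $\zeta_1A-\zeta_2B$ has rank at least $n-1$ for all $(\zeta_1,\zeta_2)\ne0$. The discriminant $D(P)$ of the binary form is an integer polynomial, homogeneous of degree $n(n-1)$ in each of $A$ and $B$, and
\begin{equation}\label{disc}
|D(P)|=\prod_{i<j}|t_{ii}r_{jj}-t_{jj}r_{ii}|^2
\end{equation}
for every decomposition \eqref{schur}. We call $P$ \emph{simple} if $D(P)\neq0$, that is, if it is regular with distinct eigenvalues.

We consider an affine family
\begin{equation}\label{family}
P(z)=(A_0,B_0)+\sum_{k=1}^Nz_k(E_k,F_k),\qquad z\in\C^N,
\end{equation}
and \emph{always assume that $P(z)$ is simple for at least one $z$}. The set $\Omega$ of such $z$ then has full measure. Nothing is assumed about $(A_0,B_0)$ itself, which may be defective or singular. Two unstructured families have names. In the \emph{full family}, $N=2n^2$ and $z$ lists the entries of the perturbations of $A_0$ and $B_0$. In the \emph{standard family}, $N=n^2$, $B\equiv I$, and $z$ lists the entries of the perturbation of $A_0$. Other choices describe sparse, Toeplitz or entrywise relative perturbations.

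Fix $z\in\Omega$ and an ordering $\tau$ of the eigenvalues. Then \eqref{schur} is unique up to diagonal unitary factors. If $z$ changes by $h$, put $\Delta W=U^H\Delta U$ and $\Delta K=V^H\Delta V$. Differentiating $T=U^HAV$ and $R=U^HBV$ shows that, to first order,
\[
\low(\Delta W)=X(h)=\sum_kh_kX_k,\qquad \low(\Delta K)=Y(h)=\sum_kh_kY_k,
\]
where $X_k$ and $Y_k$ are the strictly lower triangular solutions of
\begin{equation}\label{basic}
\low(TY_k-X_kT)=-\low(U^HE_kV),\qquad \low(RY_k-X_kR)=-\low(U^HF_kV).
\end{equation}
The entries of $X(h)$ and $Y(h)$ form the linearized basic perturbation vectors of \cite{zlw}, and $L$ is the coefficient matrix of \eqref{basic}. For $i>j$ define
\[
\xi_{ij}^2=\sum_k|(X_k)_{ij}|^2,\qquad \eta_{ij}^2=\sum_k|(Y_k)_{ij}|^2 .
\]
These are the best constants in the linear componentwise bounds $|X(h)_{ij}|\le\xi_{ij}\|h\|$ and $|Y(h)_{ij}|\le\eta_{ij}\|h\|$. In the full family they are the row norms of $L^{-1}$. In the standard family $\xi_{ij}=\eta_{ij}$, and they are the condition numbers of \cite{petkov}. Put
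\[
\kappa_{U,p}^2=\sum_{j\le p<i}\xi_{ij}^2,\qquad \kappa_{V,p}^2=\sum_{j\le p<i}\eta_{ij}^2,\qquad
\kappa^2=\sum_{p=1}^{n-1}(\kappa_{U,p}^2+\kappa_{V,p}^2)=\sum_{i>j}(i-j)(\xi_{ij}^2+\eta_{ij}^2).
\]
A \emph{random ordering} is one that, given $z$, is uniform among the $n!$ possibilities.

We need two classical facts about plurisubharmonic (psh) functions; see \cite{demailly,gr,hormander}. Write $\cL=\sum_k\partial^2/\partial z_k\partial\bar z_k$.
\begin{itemize}
\item[(P1)] Let $\varphi$ be psh outside a proper analytic subset $Z$ of a domain. If $\varphi$ is locally bounded above near $Z$, or if $Z$ has codimension at least two, then taking upper limits extends $\varphi$ to a psh function on the domain.
\item[(P2)] If $\varphi\not\equiv-\infty$ is psh, then $\mu_\varphi=\cL\varphi$ is a positive measure. The Lelong ratio
\[
\nu_\varphi(z,r)=\frac{r^2\mu_\varphi(\cB(z,r))}{N\vol\cB(z,r)}
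\]
is nondecreasing in $r$. It is the derivative, with respect to $\log r^2$, of the mean of $\varphi$ on the sphere $\partial\cB(z,r)$. If $f\not\equiv0$ is holomorphic and $f(z)=0$, then $\nu_{\log|f|^2}(z,r)\ge1$.
\end{itemize}
Monotonicity, inclusion of balls and $(1-\frac1{2N})^{2-2N}<3$ give
\begin{equation}\label{shift}
\nu_\varphi(w,s)\le3\nu_\varphi(z,r)\qquad\text{if }\|w-z\|\le \frac r{2N}\text{ and }s\le \frac r2 .
\end{equation}
We say that $\varphi$ has \emph{growth at most $d$} if $\varphi(z)-d\log(1+\|z\|^2)$ is bounded above on $\C^N$. By (P2), this implies $\nu_\varphi\le d$.

A random vector $z\in\C^N$ is \emph{$\sigma$-spread} if its coordinates are independent and $\Pr(|z_k-\zeta|\le t)\le t/\sigma$ for all $k$, $\zeta\in\C$ and $t>0$. Examples are real or complex Gaussian coordinates of variance $\sigma^2$, and coordinates uniform on $[-\sigma,\sigma]$.

\begin{lemma}\label{lem:mass}
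Let $\varphi\not\equiv-\infty$ be psh on $\C^N$ with growth at most $d$.
\begin{itemize}
\item[(a)] If $\gamma_\sigma$ is the density of $\sigma g$, then $\sigma^2\int\gamma_\sigma\,d\mu_\varphi=\E\,\nu_\varphi(0,\sigma\|g\|)\le d$.
\item[(b)] If $z$ is $\sigma$-spread, then $\E\,\nu_\varphi(z,r)\le\sqrt N\,d\,r/\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The density is radial, with $-\gamma_\sigma'(r)=2r\gamma_\sigma(r)/\sigma^2$. Hence
\[
\sigma^2\int\gamma_\sigma\,d\mu_\varphi=\int_0^\infty2r\,\mu_\varphi(\cB(0,r))\gamma_\sigma(r)\,dr
=\int_0^\infty\nu_\varphi(0,r)\,\frac{2N\vol\cB(0,r)}{r}\,\gamma_\sigma(r)\,dr .
\]
The last fraction is the area of the sphere of radius $r$.

(b) By mollification and Fatou's lemma we may assume that $\varphi$ is smooth. Let $h$ be uniform in $\cB(0,r)$ and independent of $z$. Then
\[
\E\,\nu_\varphi(z,r)=\frac{r^2}N\sum_k\E\,\varphi_{z_k\bar z_k}(z+h).
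\]
Condition on all coordinates of $z$ and $h$ except the $k$th. Then $h_k$ is uniform on a disc of some radius $r_k$, so $z_k+h_k$ has planar density at most $1/(\pi\sigma r_k)$. The bound $\nu\le d$ in one variable says that $\varphi_{z_k\bar z_k}$ has integral at most $\pi d$ on each line parallel to the $k$th axis. The conditional expectation is therefore at most $d/(\sigma r_k)$. For $N>1$ the ratio $r_k^2/r^2$ has the Beta$(2,N-1)$ law, and for $N=1$ it equals $1$. In both cases $\E r_k^{-2}=N/r^2$, so $\E r_k^{-1}\le\sqrt N/r$.
\end{proof}

\section{Linear perturbation bounds for $U$ and $V$}\label{sec:UV}

We first write the condition numbers as Laplacians. Near a simple pair, choose holomorphic right eigenvectors $s_1,\dots,s_n$. Choose also holomorphic vectors $\hat s_a$ that span the lines $\operatorname{span}\{As_a,Bs_a\}$. For a set $J$ of indices, let $\Gamma^V_J$ be the Gram determinant of $(s_a)_{a\in J}$ and $\Gamma^U_J$ that of $(\hat s_a)_{a\in J}$, with $\Gamma_\emptyset=1$.

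Let $J$ consist of the first $p$ eigenvalues in the ordering $\tau$. Let $S=[s_a]_{a\in J}$, and let $\Pi$ be the orthogonal projector onto its range. Write $S=V_pM$, where $V_p$ consists of the first $p$ columns of $V$. Then
\[
\partial_k\bar\partial_k\log\det(S^HS)=\|(I-\Pi)(\partial_kS)M^{-1}\|_F^2=\sum_{j\le p<i}|(Y_k)_{ij}|^2 .
\]
The same computation applies to $U$, so along any family \eqref{family}
\begin{equation}\label{laplace}
\cL\log\Gamma^V_J=\kappa_{V,p}^2,\qquad \cL\log\Gamma^U_J=\kappa_{U,p}^2 .
\end{equation}
From now on, a formula without the superscript $U$ or $V$ holds for both.

Let $a,b\notin J$ be distinct. Take a Schur form in which the eigenvalues in $J$ come first, followed by $a$ and $b$. Denote the corresponding $2\times2$ diagonal blocks of $T$ and $R$ by
$\left[\begin{smallmatrix}t_1&t\\0&t_2\end{smallmatrix}\right]$ and
$\left[\begin{smallmatrix}r_1&r\\0&r_2\end{smallmatrix}\right]$, and put
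\[
\alpha=t_1r_2-t_2r_1,\qquad \beta^V=r_2t-t_2r,\qquad \beta^U=r_1t-t_1r .
\]
After the vectors indexed by $J$ are projected out, $s_a$ and $s_b$ become multiples of $(1,0)^T$ and $(-\beta^V,\alpha)^T$ in the Schur basis. Likewise, $\hat s_a$ and $\hat s_b$ become multiples of $(1,0)^T$ and $(-\beta^U,\alpha)^T$. The ratio on the left below is the inverse squared sine of the angle between the two projected vectors. Thus
\begin{equation}\label{swap}
\frac{\Gamma_{J\cup\{a\}}\Gamma_{J\cup\{b\}}}{\Gamma_J\Gamma_{J\cup\{a,b\}}}=\frac{|\alpha|^2+|\beta|^2}{|\alpha|^2},
\qquad |\alpha|^2+|\beta|^2\le\|P\|_F^4 .
\end{equation}
For the inequality, note that $|\alpha|^2+|\beta|^2$ is the squared Frobenius norm of the $2\times2$ block of $r_2T-t_2R$ in the case of $V$, and of $r_1T-t_1R$ in the case of $U$.

Now define, on the set of simple pairs,
\begin{equation}\label{potential}
\psi_p=\avg_{|J|=p}\log\Gamma_J-\frac pn\log\Gamma_{\{1,\dots,n\}},\qquad
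\varphi_p=\psi_p+\frac{p(n-p)}{n(n-1)}\log|D| .
\end{equation}
Neither function changes if the eigenvectors are rescaled or renumbered, so both are globally defined on that set.

\begin{lemma}\label{lem:potential}
For $1\le p\le n-1$, the function $\varphi_p$ extends to a psh function on the space of all pairs. There is a constant $C_n$ such that
\begin{equation}\label{growth}
\varphi_p(aA,bB)=\varphi_p(A,B)+p(n-p)\log|ab|,\qquad
\varphi_p(A,B)\le C_n+p(n-p)\log(\|A\|_F\|B\|_F)
\end{equation}
for all nonzero scalars $a,b$. Moreover, $\varphi_p$ is locally bounded near every regular nonderogatory pair.
\end{lemma}

\begin{proof}
Near a simple pair, each $\log\Gamma_J$ is psh, while $\log\Gamma_{\{1,\dots,n\}}$ and $\log|D|$ are pluriharmonic. So $\varphi_p$ is psh on the simple pairs.

Let $\alpha_q,\beta_q$ be the quantities in \eqref{swap} at positions $q,q+1$ of the Schur form with ordering $\tau$. Averaging the logarithm of \eqref{swap} gives
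\[
2\psi_q-\psi_{q-1}-\psi_{q+1}=\avg_\tau\log(|\alpha_q|^2+|\beta_q|^2)-\avg_\tau\log|\alpha_q|^2,\qquad\psi_0=\psi_n=0 .
\]
Restrict attention to the simple pairs in a compact set of regular pairs. The numbers $\omega_j=(|t_{jj}|^2+|r_{jj}|^2)^{1/2}$ are bounded above. They are also bounded away from zero, because $\prod_j\omega_j\ge|\det(\zeta_1A-\zeta_2B)|$ for every unit vector $(\zeta_1,\zeta_2)$. The ratio $|t_{ii}r_{jj}-t_{jj}r_{ii}|/(\omega_i\omega_j)$ is the chordal distance between two eigenvalues, and does not depend on the Schur form. Every two eigenvalues are equally likely to occupy positions $q,q+1$. By \eqref{disc},
\[
\avg_\tau\log|\alpha_q|^2=\frac2{n(n-1)}\log|D|+O(1).
\]
The second difference equation has the Green function $G_{pq}=\min(p,q)(n-\max(p,q))/n>0$, and $\sum_{q=1}^{n-1}G_{pq}=p(n-p)/2$. The discriminant therefore cancels in \eqref{potential}:
\begin{equation}\label{cancel}
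\varphi_p=\sum_{q=1}^{n-1}G_{pq}\avg_\tau\log(|\alpha_q|^2+|\beta_q|^2)+O(1).
\end{equation}
By \eqref{swap}, $\varphi_p$ is locally bounded above near every regular pair, and (P1) extends it to all regular pairs. The singular pairs lie in the set $\{\det A=\det B=0\}$ of codimension two, so (P1) extends it to all pairs.

Scaling $A$ and $B$ does not change $\psi_p$, and it multiplies $D$ by $(ab)^{n(n-1)}$. This gives the identity in \eqref{growth}. The inequality follows because a psh function is bounded above on the compact set $\{\|A\|_F=\|B\|_F=1\}$.

Finally, suppose that $\varphi_p$ is not bounded below near a regular pair $P$. By \eqref{cancel} and compactness of the unitary group, $P$ has a Schur form with $\alpha_q=\beta_q=0$ for some $q$. Then a nontrivial combination of $T$ and $R$ is triangular with a zero $2\times2$ diagonal block. Its rank is at most $n-2$, so $P$ is derogatory.
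\end{proof}

Put
\begin{equation}\label{dp}
d_p=\begin{cases}p(n-p)/2,&\text{if }F_1=\dots=F_N=0,\\ p(n-p),&\text{otherwise.}\end{cases}
\end{equation}
By \eqref{growth}, the psh function $\phi(z)=\varphi_p(P(z))$ has growth at most $d_p$. By \eqref{laplace}, on $\Omega$ the measure $\mu_\phi$ has density $\avg_\tau\kappa_{U,p}^2$ or $\avg_\tau\kappa_{V,p}^2$, respectively. Lemma \ref{lem:mass}(a) now bounds the Gaussian mean of this density by $d_p/\sigma^2$. For $N=1$, the inequality $\nu_\phi\le d_p$ bounds its integral by $\pi d_p$.

To find cases of equality, suppose that $P(z)$ is regular and nonderogatory outside an algebraic set $Z$ of codimension at least two, which is empty if $N=1$. Then $\mu_\phi$ has no mass outside $\Omega$. Indeed, $\partial_k\bar\partial_k\phi$ is the integral of the corresponding measures on the lines parallel to the $k$th axis. Almost every such line misses $Z$ and has only finitely many points outside $\Omega$. On such a line $\phi$ is locally bounded, so the measure has no atoms.

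The full and standard families have this property. Singular pairs have codimension at least two, and derogatory pairs at least three, since matrices of rank at most $n-2$ have codimension four. If these families are centered at $(0,0)$ and $(0,I)$, respectively, then \eqref{growth} gives $\phi(\zeta z)=\phi(z)+d_p\log|\zeta|^2$. Hence $\nu_\phi(0,r)=d_p$ for all $r$.

Similarly, let $N=1$, and let every nontrivial linear combination of $(A_0,B_0)$ and $(E_1,F_1)$ be regular and nonderogatory. Then $F_1\neq0$, and Lemma \ref{lem:potential} gives $\phi(z)=d_p\log|z|^2+O(1)$ as $z\to\infty$. So $\nu_\phi(0,r)\to d_p$. We have proved the main theorem.

\begin{theorem}\label{thm:main}
Consider any family \eqref{family} that contains a simple pair. Let $1\le p\le n-1$, and let $d_p$ be given by \eqref{dp}.
\begin{itemize}
\item[(a)] If $z=\sigma g$ and the ordering is random, then
\[
\E\sum_{j\le p<i}\xi_{ij}^2\le\frac{d_p}{\sigma^2},\qquad
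\E\sum_{j\le p<i}\eta_{ij}^2\le\frac{d_p}{\sigma^2}.
\]
Equality holds in the full family with $A_0=B_0=0$, and in the standard family with $A_0=0$.
\item[(b)] If $N=1$, then
\[
\frac1\pi\int_{\C}\avg_\tau\kappa_{U,p}^2\le d_p,\qquad \frac1\pi\int_{\C}\avg_\tau\kappa_{V,p}^2\le d_p .
\]
Both integrals equal $p(n-p)$ if all nontrivial linear combinations of $(A_0,B_0)$ and $(E_1,F_1)$ are regular and nonderogatory.
\end{itemize}
\end{theorem}

\begin{remark}
The sums in (a) have $p(n-p)$ terms. So the mean square condition number, averaged over the entries of the block, is at most $1/\sigma^2$, whatever $n$, $N$ and the data may be. The sharpness claim concerns these sums. For a single entry the theorem gives $\E\eta_{ij}^2\le\min_{j\le p<i}d_p/\sigma^2$, which need not be sharp.
\end{remark}

\section{Linear perturbation bounds for $T$, $R$ and generalized invariant subspaces}\label{sec:TR}

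Choose the phases of the Schur vectors so that the diagonals of $\Delta W$ and $\Delta K$ vanish to first order. Then, to first order, $\Delta W=X(h)-X(h)^H$ and $\Delta K=Y(h)-Y(h)^H$, so
\begin{equation}\label{UVlin}
\|\Delta U\|_F+\|\Delta V\|_F\le2\kappa\|h\|+O(\|h\|^2).
\end{equation}
Let $\widetilde U,\widetilde V$ be the perturbed unitary factors. The identity $\Delta T=\widetilde U^H\Delta A\widetilde V+\Delta U^HA\widetilde V+U^HA\Delta V$ and its analogue for $R$ give
\begin{equation}\label{TR}
\begin{aligned}
\|\Delta T\|_F&\le\|\Delta A\|_F+\|A\|_2(\|\Delta U\|_F+\|\Delta V\|_F),\\
\|\Delta R\|_F&\le\|\Delta B\|_F+\|B\|_2(\|\Delta U\|_F+\|\Delta V\|_F).
\end{aligned}
\end{equation}
The principal angles $\Theta_p$ by which the leading $p$-dimensional generalized invariant subspace moves satisfy
\begin{equation}\label{angle}
\|\sin\Theta_p\|_F=\|\Delta K_{p+1:n,1:p}\|_F\le\kappa_{V,p}\|h\|+O(\|h\|^2).
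\end{equation}
All these bounds are controlled by the following theorem.

\begin{theorem}\label{thm:cor}
\begin{itemize}
\item[(a)] In the setting of Theorem \ref{thm:main}(a), $\E\kappa^2\le(n^3-n)/(3\sigma^2)$, and $\Pr(\kappa_{V,p}>t)\le d_p/(\sigma t)^2$ for all $t>0$.
\item[(b)] For every pair $(A,B)$ and every $\varepsilon>0$, there are $\Delta A,\Delta B$ of spectral norm at most $\varepsilon$ such that $(A+\Delta A,B+\Delta B)$ is simple and has a generalized Schur decomposition with
\[
\|L^{-1}\|_F\le10n^2/\varepsilon .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from $\sum_pp(n-p)=(n^3-n)/6$ and Markov's inequality. For (b), use the full family with $\sigma=\varepsilon/(12\sqrt n)$. A standard complex Gaussian matrix $G$ satisfies $\E\|G\|_2\le2\sqrt{2n}$. So both perturbations have norm at most $\varepsilon$ with probability greater than $1/2$. With probability at least $1/2$ we have $\|L^{-1}\|_F^2\le\kappa^2\le2n^3/(3\sigma^2)=96n^4/\varepsilon^2$. The two events intersect.
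\end{proof}

\begin{remark}
The power of $\varepsilon$ in (b) is optimal, as $A=B=0$ shows. In the full family, $\kappa_{V,p}$ is the Frobenius norm of the matrix whose spectral norm is the condition number $\operatorname{cond}(\Theta)$ of \cite{zlw}. Hence $\E\operatorname{cond}(\Theta)^2\le p(n-p)/\sigma^2$. In the standard family, $\kappa_{V,p}$ is the Frobenius norm of the inverse Sylvester operator. So Stewart's separation of the two diagonal blocks, taken in the Frobenius norm, satisfies $\E\operatorname{sep}^{-2}\le p(n-p)/(2\sigma^2)$. Both statements are for a random ordering.
\end{remark}

\section{Exact componentwise condition numbers of Gaussian pairs}\label{sec:gauss}

In the extremal case of Theorem \ref{thm:main} each entry can be computed. For $1\le m\le n-1$ and $p,q\ge1$ with $p+q\le n$, put
\[
b_m=\avg_{\substack{J\subset\{1,\dots,n-1\}\\|J|=m}}\ \prod_{s\in J}\Bigl(1+\frac1s\Bigr),\qquad
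f(p,q)=pq\,\frac{b_{p+q-1}-1}{p+q-1},
\]
and let $f(p,q)=0$ if $pq=0$.

\begin{theorem}\label{thm:gauss}
Let $A,B$ be independent standard complex Gaussian matrices, regarded as a point of the full family, and let the ordering be random. For $i>j$ and $q=n+1-i$,
\[
\E\xi_{ij}^2=\E\eta_{ij}^2=f(j,q)-f(j-1,q)-f(j,q-1)+f(j-1,q-1).
\]
\end{theorem}

\begin{proof}
With random phases, the entries of $(T,R)$ have joint density proportional to
\begin{equation}\label{density}
\prod_{i<j}|t_{ii}r_{jj}-t_{jj}r_{ii}|^2\;e^{-\|T\|_F^2-\|R\|_F^2};
\end{equation}
see \cite{krishnapur}. The product is the Jacobian $|\det L|^2$. Thus the diagonal pairs are exchangeable, and the entries above the diagonal are standard Gaussians, independent of each other and of the diagonal.

Let $F(p,q)=\E\sum_{j\le p,\,i>n-q}\eta_{ij}^2$ and $k=p+q\le n$. It suffices to show that $F=f$. Let $(T_1,R_1)$ be the leading $p\times p$ block and $(T_2,R_2)$ the trailing $q\times q$ block of $(T,R)$. The lower left $q\times p$ part of \eqref{basic} is a closed system. Hence $F(p,q)=\E\|Y\|_F^2$, where
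\begin{equation}\label{sylv}
T_2Y-XT_1=-G_1,\qquad R_2Y-XR_1=-G_2,
\end{equation}
and $G_1,G_2$ are new independent standard Gaussian $q\times p$ matrices.

\emph{Reduction to $p=1$.} By \eqref{density}, the pair
\[
\left(\begin{bmatrix}T_2&G_1\\0&T_1\end{bmatrix},\begin{bmatrix}R_2&G_2\\0&R_1\end{bmatrix}\right)
\]
has the law of the leading $k\times k$ block of $(T,R)$. By \eqref{sylv}, the right spectral projector for its last $p$ eigenvalues is $\left[\begin{smallmatrix}0&Y\\0&I\end{smallmatrix}\right]$, with squared Frobenius norm $p+\|Y\|_F^2$.

Now condition on $(A,B)$ and on the set of its first $k$ eigenvalues. This fixes the leading block up to unitary equivalence, and the last $p$ of these eigenvalues form a uniform $p$-subset $J$. Let $\Pi_1,\dots,\Pi_k$ be the rank-one right spectral projectors of the block. Since $\sum_b\operatorname{tr}(\Pi_a\Pi_b^H)=1$ for each $a$,
\[
\avg_{|J|=p}\Bigl\|\sum_{a\in J}\Pi_a\Bigr\|_F^2=p+\frac{pq}{k(k-1)}\Bigl(\sum_a\|\Pi_a\|_F^2-k\Bigr).
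\]
Consequently $F(p,q)=pq\,F(1,k-1)/(k-1)$.

\emph{The case $p=1$.} Put $\omega=(|t_{11}|^2+|r_{11}|^2)^{1/2}$ and
\[
a_l=(r_{11}t_{ll}-t_{11}r_{ll})/\omega,\qquad a_l'=(\bar t_{11}t_{ll}+\bar r_{11}r_{ll})/\omega,\qquad 2\le l\le n.
\]
Eliminating $X$ from \eqref{sylv} gives $MY=g$ with $g$ standard Gaussian. Here $M=(r_{11}T_2-t_{11}R_2)/\omega$ is triangular, with diagonal entries $a_l$ and independent standard Gaussians above the diagonal. Back substitution gives
\[
1+F(1,k-1)=\E\prod_{l>n-k+1}(1+|a_l|^{-2}).
\]
Given $(t_{11},r_{11})$, the density of $(a_l,a'_l)_{l\ge2}$ is proportional to
\[
\Bigl|\det\bigl[a_l^{\,s}(a'_l)^{n-1-s}\bigr]_{2\le l\le n,\ 1\le s\le n-1}\Bigr|^2\prod_le^{-|a_l|^2-|a_l'|^2}.
\]
Expand the determinant and integrate over the phases of the $a_l$. The cross terms vanish, and the remaining terms have equal mass. So the $|a_l|^2$ are a random permutation of independent Gamma$(s+1)$ variables, $s=1,\dots,n-1$. The inverse of such a variable has mean $1/s$. Therefore $1+F(1,k-1)=b_{k-1}$, and $F=f$.

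Transposing \eqref{sylv} and reversing the order of the indices interchanges $X$ with $Y$ and $p$ with $q$, and preserves \eqref{density}. Since $f$ is symmetric, the same formula holds for $\xi_{ij}$.
\end{proof}

\begin{remark}
The last step adapts the product formula for eigenvector overlaps \cite{cm,bd,dubach} and Kostlan's argument \cite{kostlan}. Since $b_{n-1}=n$, we get $f(p,n-p)=p(n-p)$, which confirms the equality case of Theorem \ref{thm:main} by a different method. With $H_m=\sum_{s\le m}1/s$,
\[
\E\eta_{n1}^2=\frac{H_{n-1}}{n-1},\qquad \E\eta_{21}^2=\frac{n(H_n-1)}{n-1}.
\]
These two mean squares differ by a factor asymptotic to $n$, which no normwise bound can detect.
\end{remark}

\section{Nonlinear perturbation bounds}\label{sec:nonlinear}

We now ask how far the linear bounds remain valid.

\begin{definition}\label{def:radius}
The decomposition at $(z,\tau)$ has \emph{linear radius at least $\rho$} if, for every $h\in\C^N$ with $\|h\|\le\rho$, the pair $P(z+h)$ is simple and has a generalized Schur decomposition, ordered by continuation of $\tau$, such that
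\begin{gather*}
\|\Delta U\|_F+\|\Delta V\|_F\le\|h\|/\rho,\\
\|\Delta W-X(h)+X(h)^H\|_F+\|\Delta K-Y(h)+Y(h)^H\|_F\le(\|h\|/\rho)^2 .
\end{gather*}
\end{definition}

In that case $\xi_{ij},\eta_{ij}\le1/\rho$, and for $i>j$ and $\|h\|\le\rho$ we have the nonlinear componentwise bounds
\[
|\Delta W_{ij}|,\,|\Delta W_{ji}|\le\xi_{ij}\|h\|+(\|h\|/\rho)^2,\qquad
|\Delta K_{ij}|,\,|\Delta K_{ji}|\le\eta_{ij}\|h\|+(\|h\|/\rho)^2 .
\]
Nonlinear bounds for $T$ and $R$ follow from \eqref{TR}.

If the closed ball $\overline\cB(z,r)$ lies in $\Omega$, then $\tau$ continues uniquely over it. Let $m(z,\tau,r)$ be the mean of $\kappa^2$ over the ball for the continued ordering. The next lemma turns this mean into a uniform bound. Its first step uses the point selection argument of Choi and Schoen \cite{cs}.

\begin{lemma}\label{lem:eps}
If $\overline\cB(z,r)\subset\Omega$ and $r^2m(z,\tau,r)\le1/80$, then the decomposition at $(z,\tau)$ has linear radius at least $c_0r/N$.
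\end{lemma}

\begin{proof}
Number the eigenvalues according to $\tau$. On a neighborhood of the ball the vectors $s_a,\hat s_a$ can be chosen holomorphic. Put
\[
\Phi=\bigotimes_{p=1}^{n-1}(s_1\wedge\dots\wedge s_p)\otimes(\hat s_1\wedge\dots\wedge\hat s_p),\qquad\varphi=\log\|\Phi\|^2 .
\]
By \eqref{laplace}, $\kappa^2=\cL\varphi=\sum_k\|\Phi\wedge\partial_k\Phi\|^2/\|\Phi\|^4$. Hence $\log\kappa^2+2\varphi$ is psh, and $N\nu_\varphi(z,r)=r^2m(z,\tau,r)$.

\emph{A uniform bound for $\kappa$.} Let $r_1=r/(2N)$. Let $w$ maximize $(r_1-\|w-z\|)^2\kappa^2(w)$ on $\overline\cB(z,r_1)$, and call the maximum $Q$. We claim that $Q<1/2$, and may assume $Q>0$. Define $s$ by $s^2\kappa^2(w)=\min(Q/4,1/8)$. Then $s\le(r_1-\|w-z\|)/2$, so $\kappa^2\le4\kappa^2(w)$ on $\cB(w,s)$.

It follows that $\nu_\varphi(w,t)\le4\kappa^2(w)t^2/N$ for $t\le s$. By (P2), the mean of $\varphi$ on $\cB(w,s)$ exceeds $\varphi(w)$ by at most $4\kappa^2(w)s^2/N\le1/2$. Apply the submean inequality to $\log\kappa^2+2\varphi$, and then Jensen's inequality. This shows that $\kappa^2(w)$ is at most three times the mean of $\kappa^2$ on $\cB(w,s)$. By \eqref{shift},
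\[
\min(Q/4,1/8)=s^2\kappa^2(w)\le3N\nu_\varphi(w,s)\le9N\nu_\varphi(z,r)\le9/80<1/8 .
\]
This proves the claim. Hence $\kappa^2\le8N^2/r^2$ on $\overline\cB(z,r/(4N))$.

\emph{The remainder.} Let $\|h\|\le r_2:=r/(400N)$, and put $\epsilon=4N\|h\|/r\le1/100$. Along the segment $z+\theta h$, $0\le\theta\le1$, choose the phases of the columns of $V(\theta)$ so that the skew-Hermitian matrix $V(\theta)^HV'(\theta)$ has zero diagonal. Its Frobenius norm is at most $\sqrt2\,\kappa\|h\|\le\epsilon$. Integrating gives $\|\Delta K\|_F\le\epsilon$. Since $V(0)^HV'(\theta)$ differs from $V(\theta)^HV'(\theta)$ by at most $\epsilon^2$, the diagonal of $\Delta K$ has norm at most $\epsilon^2$.

Write $I+\Delta K=(I+Z)(I+Z')$, with $Z$ strictly lower triangular and $Z'$ upper triangular. The number $a=\|Z+Z'\|_F$ satisfies $a\le\epsilon+a^2/2$. By continuity along the segment, $a\le2\epsilon$. Thus $\|\low(\Delta K)-Z\|_F\le\|ZZ'\|_F\le2\epsilon^2$.

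The matrix $I+Z$ is also the unit lower triangular factor of $V(0)^H[s_1,\dots,s_n](z+h)$. So $Z$ is holomorphic in $h$ on $\cB(0,r_2)$, is bounded by $1/50$, vanishes at $0$, and has differential $Y(h)$. The Schwarz lemma on complex lines gives $\|Z-Y(h)\|_F\le C(\|h\|/r_2)^2$. The strictly upper part of $\Delta K$ is controlled by $\Delta K+\Delta K^H=-\Delta K^H\Delta K$. Altogether,
\[
\|\Delta K-Y(h)+Y(h)^H\|_F\le C(N\|h\|/r)^2 .
\]
The argument for $U$ is the same, and the lemma follows for a small enough $c_0$.
\end{proof}

\begin{theorem}\label{thm:nonlinear}
Consider any family \eqref{family} that contains a simple pair. Let $z$ be $\sigma$-spread, let the ordering be random, and let $0<\delta<1$. With probability at least $1-\delta$, the pair $P(z)$ is simple and its generalized Schur decomposition has linear radius at least
\[
\frac{c\,\delta\,\sigma}{n^3N^{5/2}} .
\]
\end{theorem}

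\begin{proof}
The function $\varphi=\log|D(P(\cdot))|^2$ has growth at most $2n^2$. If $D(P(w))=0$ for some $w\in\overline\cB(z,r)$, then (P2) and \eqref{shift} give $3\nu_\varphi(z,2Nr)\ge1$. By Lemma \ref{lem:mass}(b),
\begin{equation}\label{tube}
\Pr\bigl(\overline\cB(z,r)\not\subset\Omega\bigr)\le12n^2N^{3/2}r/\sigma .
\end{equation}
Next let $\phi=\sum_p(\varphi^U_p+\varphi_p^V)\circ P$, which has growth at most $n^3/3$. If $\overline\cB(z,r)\subset\Omega$, then $\avg_\tau r^2m(z,\tau,r)=N\nu_\phi(z,r)$. Lemma \ref{lem:mass}(b) and Markov's inequality give
\[
\Pr\bigl(\overline\cB(z,r)\subset\Omega,\ r^2m(z,\tau,r)>1/80\bigr)\le27n^3N^{3/2}r/\sigma .
\]
Take $r=\delta\sigma/(33n^3N^{3/2})$ and apply Lemma \ref{lem:eps}.
\end{proof}

\begin{remark}
The radius is linear in $\sigma$ and does not involve the norm of the pair. For comparison, when the separation is of order $\sigma$ and the off-diagonal blocks are of order one, the nonlinear bound of \cite{stewart} applies only to perturbations of order $\sigma^2$. The power of $\sigma$ in Theorem \ref{thm:nonlinear} is optimal, by scaling the full family centered at $(0,0)$. We have not optimized the powers of $n$, $N$ and $\delta$.
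\end{remark}

\section{Prescribed orderings of the eigenvalues}\label{sec:order}

Applications often need the deflating subspace for the eigenvalues in a left half-plane or in a disc centered at the origin. These are leading subspaces when the eigenvalues are sorted by real part or by modulus. For these orderings we lose only a logarithm in $\sigma$.

\begin{theorem}\label{thm:sorted}
Consider the full or the standard family with $\|A_0\|_2,\|B_0\|_2\le1$. Let $z=\sigma g$ with $0<\sigma\le1$, and let $0<\delta<1$. Sort the eigenvalues of $P(z)$ by increasing modulus or by increasing real part. With probability at least $1-\delta$, the resulting decomposition has linear radius at least
\[
\frac{c\,\delta^{3/2}\,\sigma}{n^{11}\sqrt{\log(n/\sigma)}} .
\]
\end{theorem}

\begin{proof}
\emph{A potential for one ordering.} Put $\Lambda=\log\bigl(\|P\|_F^{2n(n-1)}/|D(P)|\bigr)$. Each factor in \eqref{disc} is at most $\|P\|_F^4$. So the logarithm of the ratio in \eqref{swap} lies between $0$ and $\Lambda$. For $|J|=p$, add the elements of $J$ and of $J^c$ one at a time. Double telescoping writes $\log(\Gamma_J\Gamma_{J^c}/\Gamma_{\{1,\dots,n\}})$ as a sum of $p(n-p)$ such logarithms.

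Suppose that $\overline\cB(w,4t)\subset\Omega$, and continue an ordering over this ball. Let $\psi$ be the sum of the preceding expressions over the $n-1$ leading sets $J$ and over both $U$ and $V$. Then $\psi$ is psh, $\cL\psi\ge\kappa^2$ by \eqref{laplace}, and $0\le\psi\le n^3\Lambda/3$. Comparing the means of $\psi$ on the spheres of radii $2t$ and $4t$, we obtain from (P2)
\begin{equation}\label{onebranch}
\nu_\psi(w,2t)\le n^3\,\overline\Lambda(w),
\end{equation}
where $\overline\Lambda(w)$ is the mean of $\Lambda$ on $\partial\cB(w,4t)$.

Let $w=\sigma g$ and $4t\le\sigma$. For fixed $h$ with $\|h\|\le\sigma$, we have $\E\|P(w+h)\|_F^2\le Cn^2$. The top homogeneous part of the polynomial $w\mapsto D(P(w+h))$ has integer coefficients and degree at most $2n^2$. Apply Jensen's formula first to a common phase of the coordinates, and then to each coordinate in turn. Since $\E\log|g_k|\ge-1$, this gives $\E\log|D(P(w+h))|\ge2n^2(\log\sigma-1)$. Therefore
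\begin{equation}\label{loggap}
\E\overline\Lambda(w)\le Cn^2\log(n/\sigma).
\end{equation}

\emph{Ties.} The pairs $(A\otimes\bar A,B\otimes\bar B)$ and $(A\otimes\bar B+B\otimes\bar A,B\otimes\bar B)$ have eigenvalues $\lambda_a\bar\lambda_b$ and $\lambda_a+\bar\lambda_b$, respectively. The discriminant of the first vanishes if two moduli coincide, and that of the second if two real parts coincide. Both vanish if an eigenvalue is infinite. Each is a polynomial in $(z,\bar z)$ of degree at most $4n^4$. Neither is identically zero, as $B=I$ with a generic diagonal $A$ shows. Let $\Sigma$ be the zero set of the relevant one. Along a segment that misses $\Sigma$, the sorted ordering is given by continuation.

\emph{A coupling.} Let $h$ be uniform in $\cB(0,t)$ and independent of $w=\sigma g$, and put $z'=w+h$. The laws of $z'$ and $\sigma g$ differ by at most $t/\sigma$ in total variation. Almost every real line parallel to $h$ meets $\Sigma$ in at most $4n^4$ points, and the coordinate of $w$ along it has density at most $1/\sigma$. So the segment $[w,z']$ meets $\Sigma$ with probability at most $4n^4t/\sigma$. By \eqref{tube}, $\overline\cB(w,4t)\not\subset\Omega$ with probability at most $Cn^5t/\sigma$.

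When $\overline\cB(w,4t)\subset\Omega$, let $\tau$ be the sorted ordering at $w$, continued over this ball. Let $r\le t/N$. Then $(1+r/t)^{2N}\le9$, so the average of $m(z',\tau,r)$ over $h$ is at most nine times the mean of $\kappa^2$ on $\cB(w,t+r)$. By \eqref{onebranch}, it is at most $9Nn^3\overline\Lambda(w)/t^2$. By \eqref{loggap},
\[
\Pr\bigl(\overline\cB(w,4t)\subset\Omega,\ r^2m(z',\tau,r)>1/80\bigr)\le Cn^7\log(n/\sigma)\,r^2/t^2 .
\]
Choose
\[
t=\frac{c_1\delta\sigma}{n^5},\qquad r=\frac{c_2\,\delta^{1/2}\,t}{n^{7/2}\sqrt{\log(n/\sigma)}} .
\]
For small $c_1,c_2$ we have $4t\le\sigma$ and $r\le t/N$, and the four error terms sum to at most $\delta$. So the hypotheses of Lemma \ref{lem:eps} hold at $\sigma g$, with its sorted ordering, with probability at least $1-\delta$.
\end{proof}

No bound of the form $\operatorname{poly}(n)/\sigma$ holds for all orderings at once.

\begin{theorem}\label{thm:worst}
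For every $k\ge1$ and $n=4k+7$, there are a matrix $A_0$ with $\|A_0\|_2=1$ and an index $p$ such that, in the standard family with $z=\sigma g$,
\[
\liminf_{\sigma\to0}\ \Pr\Bigl(\max_\tau\kappa_{V,p}\ge\frac{c\,2^{n/4}}{\sqrt n\,\sigma}\Bigr)\ge\frac14 .
\]
\end{theorem}

\begin{proof}
Let $\epsilon=2^{-k}$ and $K=2k+2$. Let $a_1,\dots,a_K$ list the numbers $-1,2^{-1},\dots,2^{-k}$ and their multiples by $\mathrm i$. Every point of the closed unit disc is within $2\epsilon$ of a subset sum $a_J=\sum_{j\in J}a_j$. Put $b=(\sum_j|a_j|^2)^{1/2}$, so that $1\le b^2\le8/3$. Take an orthonormal basis $e_1,e_2,f_0,f_1,\dots,f_K,u_1,\dots,u_K$ of $\C^n$, and put
\[
w_0=e_1+\sum_ju_j+\frac\epsilon bf_0,\qquad w_j=u_j-a_je_2+\epsilon f_j\quad(1\le j\le K).
\]
Let $A_0$ have kernel $\operatorname{span}\{e_1,e_2\}$, and have the $u_j$ and $w_0,\dots,w_K$ as eigenvectors with distinct nonzero eigenvalues. Scale it to norm one. The left null vectors dual to $e_1,e_2$ are
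\[
y_1^H=e_1^H-\frac b\epsilon f_0^H,\qquad y_2^H=e_2^H+\sum_j\frac{a_j}\epsilon f_j^H .
\]
They are orthogonal and have equal norms. Thus, if $G$ is the standard Gaussian noise matrix, $G'=[y_i^HGe_j]_{i,j\le2}/\|y_1\|$ is a standard Gaussian $2\times2$ matrix. Its entries are orthonormal linear functions of $G$.

On the invariant subspace of $A_0+\sigma G$ near $\ker A_0$, this matrix acts as $\sigma(\|y_1\|G'+O(\sigma))$. If $G'$ has distinct eigenvalues $\mu_1,\mu_2$, all eigenvectors of $A_0+\sigma G$ therefore extend holomorphically in $(\sigma,G)$ to $\sigma=0$. Their limits are the $u_j$, the $w_j$, and the eigenvectors of $G'$ in the basis $e_1,e_2$. Their derivatives with respect to $G$ converge as well.

By symmetry of the two coordinates, with probability at least $1/2$ the matrix $G'$ has an eigenvector $v=e_1+\zeta e_2$ with $|\zeta|\le1$. With probability at least $3/4$ we have $\|G'\|_F\le4$. Assume both events. By \eqref{basic} for $2\times2$ matrices,
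\[
\|\nabla_G\zeta\|=\frac{1+|\zeta|^2}{|\mu_1-\mu_2|}\ge\frac1{4\sqrt2}.
\]
Choose $J$ with $|\zeta-a_J|\le2\epsilon$. Let $\mathcal W$ be spanned by $w_0$, the $w_j$ with $j\in J$, and the $u_j$ with $j\notin J$. It contains
\[
w_0-\sum_{j\in J}w_j-\sum_{j\notin J}u_j=e_1+a_Je_2+\epsilon\Bigl(f_0/b-\sum_{j\in J}f_j\Bigr),
\]
so $\dist(v,\mathcal W)\le\epsilon(2+\sqrt{K+1})$. The functional
\[
-\zeta e_1^H+e_2^H+\sum_{j\in J}a_ju_j^H+\frac{b(\zeta-a_J)}\epsilon f_0^H
\]
vanishes on $\mathcal W$ and on $v$, equals $1$ on $e_2$, and has norm at most $4$. Hence $\dist(e_2,\mathcal W+\C v)\ge1/4$. Take $p=K+2$, and place first the eigenvalues whose eigenvectors tend to $\mathcal W+\C v$. Then
\[
\lim_{\sigma\to0}\sigma\kappa_{V,p}=\|\nabla_G\zeta\|\,\frac{\dist(e_2,\mathcal W+\C v)}{\dist(v,\mathcal W)}\ge\frac{2^k}{16\sqrt2\,(2+\sqrt{K+1})}.
\]
Fatou's lemma completes the proof.
\end{proof}

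\section{Examples}\label{sec:examples}

\subsection{A Gaussian pair of order five}
For $n=5$ we have $(b_1,b_2,b_3,b_4)=(73/48,\,329/144,\,163/48,\,5)$. Theorem \ref{thm:gauss} gives the exact values
\[
\bigl[\E\eta_{ij}^2\bigr]_{i>j}=\frac1{288}
\begin{bmatrix}
\cdot&&&&\\
462&\cdot&&&\\
320&488&\cdot&&\\
220&330&488&\cdot&\\
150&220&320&462&\cdot
\end{bmatrix}.
\]
The lower left blocks $j\le p<i$ sum to $4,6,6,4$ for $p=1,2,3,4$, as Theorem \ref{thm:main} requires.

\subsection{A Jordan block with diagonal noise}
Let $A_0$ be the nilpotent Jordan block, $B=I$, and $A(z)=A_0+\operatorname{diag}(z)$ with $z=\sigma g$. For the eigenvalue $z_n$, the left eigenvector is the last coordinate vector. The right eigenvector with last entry $1$ has first entry $\prod_{l<n}(z_n-z_l)^{-1}$. So the spectral projector has norm at least
\[
\sigma^{-(n-1)}\prod_{l<n}|g_n-g_l|^{-1},
\]
and every eigenvector basis is at least this ill conditioned. Nevertheless, for a random ordering and diagonal perturbations, Theorem \ref{thm:main} gives $\E\kappa_{V,p}^2\le p(n-p)/(2\sigma^2)$. By Theorem \ref{thm:nonlinear}, with probability at least $1-\delta$ the linear componentwise bounds hold, with quadratic remainder, for all diagonal perturbations of Frobenius norm at most $c\delta\sigma/n^{11/2}$.

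\end{document}
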